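# The Detection Boundary for Treatment Effect Heterogeneity with Machine-Learned Nuisance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much treatment effect heterogeneity is needed for detection when the propensity score and the outcome regressions are black-box fits with given root mean squared errors. We obtain the minimax separation rate over Hölder alternatives up to constants, including its logarithmic factor. The rate is not the oracle rate plus the product of the two errors, and it is not a function of that product. With equally accurate learners, the $n^{-1/4}$ condition of double machine learning is necessary for oracle power, although the oracle rate is much slower than $n^{-1/2}$. Under that condition, quadratic kernel statistics are polynomially suboptimal for every choice of kernel. A new statistic, built from products of doubly robust scores, attains the boundary. It also yields an adaptive test with normal critical values. The same boundary holds in difference-in-differences and instrumental-variables designs.

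## 1 Introduction

A policy evaluation that finds no evidence of heterogeneous effects is informative only if its test could have found some. With observational data, this depends on the sample size and on how well confounding has been removed. An adjustment that works better for some groups than for others can create apparent heterogeneity, and a valid test must give up power to guard against it.

Lapenta, Strittmatter and Vergara Merino (2026), henceforth LSV, test whether the conditional average treatment effect (CATE) varies with a low-dimensional subvector $X_c$ of a large vector of controls $X$. Their kernel test accepts any machine-learning (ML) estimator of the nuisance functions with $L^2$ error $o_P(n^{-1/4})$. They prove correct asymptotic size and consistency against fixed alternatives. This leaves open how small a departure can be detected, which statistic detects it, and whether the rate condition is needed.

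We answer these questions. Suppose that the propensity score and the outcome regressions are fitted with $L^2$ errors $\epsilon_m$ and $\epsilon_\mu$, and write $\eta=\epsilon_m\epsilon_\mu$. Let the CATE have smoothness $s>d/4$ in the $d$ coordinates of $X_c$, and measure heterogeneity in $L^p$ with $p\in\{1,2\}$. The smallest uniformly detectable heterogeneity is of exact order

$$
n^{-\frac{2s}{4s+d}}+\min\left\{\epsilon_m,\ \epsilon_\mu,\ \Big(\frac{\eta^2}{n\log(1+n\eta^2)}\Big)^{\frac{s}{4s+d}}+\eta^{\frac{s+d/p}{s+d}}\right\}, \tag{1}
$$

provided that $\epsilon_\mu$ is not smaller than the first term. That term is the rate of an oracle who knows the nuisance functions.

Results on CATE estimation, which use stronger or localized norms, suggest that $\eta$ need only lie below the oracle rate (Kennedy, 2023; Foster and Syrgkanis, 2023). Formula (1) shows that this fails for testing under $L^2$ guarantees. Unless one learner is by itself as accurate as the oracle rate, every valid test loses as soon as $\sqrt n\,\eta\to\infty$. Two pairs of learners with the same product of errors can also have polynomially different boundaries.

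Attaining (1) requires a different statistic. With errors $n^{-1/4}$ and $s\ge d/2$, no quadratic kernel statistic improves on $n^{-s/(2s+d)}$, which is the oracle rate for estimating the whole CATE. We construct a statistic whose mean grows quadratically in small group effects and linearly in large ones. Its first two moments are known exactly, whatever the distribution of the scores.

**Related Literature.** Three lines of work are relevant. The first develops tests of homogeneity, from Crump et al. (2008) to the ML-based procedures of Dukes et al. (2024), Chernozhukov et al. (2025) and Yu (2026). The orthogonal kernel tests of Lu and Song (2026), Escanciano (2026) and Sun and Dubey (2026) are closest to LSV. Escanciano derives power in fixed local directions. Sun and Dubey prove a root-$n$ minimax result in the kernel's own metric for a fixed Gaussian model. The oracle rate in (1) is due to Ingster (1993); see also Guerre and Lavergne (2002). Minimax results under smoothness of the nuisance functions include Lundborg et al. (2024) for significance testing, and Kennedy et al. (2024) and Liu and Neykov (2026) for CATE estimation.

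The second line is the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), which we adopt. In it, the average treatment effect (ATE) has minimax rate $n^{-1/2}+\eta$ (Jin and Syrgkanis, 2025). We borrow the random-sign perturbations used in these papers and in Robins et al. (2009). Gu et al. (2026) study a different model, in which the learner's function class is also available.

The third line is tolerant testing, where the null is a ball around a given law (Ingster, 2001; Canonne et al., 2022; Kania et al., 2025). This is the closest work mathematically. It identified the free tolerance of order $n^{-1/2}$, the interpolation regime behind the exponent $s/(4s+d)$, and the failure of the chi-squared statistic. Its rates in that regime hold up to logarithms, in Gaussian, multinomial and density models. We show that nuisance error turns the exact null of homogeneity into a tolerant null with two simultaneous constraints. We then solve that problem with no logarithmic gap and with unknown, heteroskedastic, non-Gaussian noise. Trigonometric approximation and moment matching go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Our product of scores is an instance of the Poisson estimator of an exponential (see Jacob and Thiery, 2015).

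**Outline.** Section 2 explains the rate informally. Section 3 states the results under unconfoundedness. Section 4 treats other designs, and Section 5 concludes. The appendices contain the proofs.

## 2 Intuition and Overview of the Results

Let $D\in\{0,1\}$ be the treatment, $Y(0),Y(1)$ the potential outcomes and $Y=Y(D)$. Following LSV, write

$$
\delta_c(X_c)=\mathrm E\{Y(1)-Y(0)\mid X_c\},\qquad \delta_0=\mathrm E\{\delta_c(X_c)\}.
$$

The null hypothesis $\mathcal H_0$ is that $\delta_c=\delta_0$ almost surely. We allow $X_c=X$. With $\|\cdot\|_p$ denoting the $L^p(P)$ norm, heterogeneity is measured by

$$
\Delta_p=\|\delta_c-\delta_0\|_p .
$$

Thus $\Delta_2$ is the standard deviation of the CATE. If treatment costs $\delta_0$ per unit, then $\Delta_1/2$ is the welfare gain from targeting on $X_c$.

Let $m(X)=\mathrm E\{D\mid X\}$ and $\mu_a(X)=\mathrm E\{Y\mid D=a,X\}$. Given fits $\hat m,\hat\mu_0,\hat\mu_1$, the doubly robust score is

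$$
\hat V=\hat\mu_1-\hat\mu_0+\frac{D(Y-\hat\mu_1)}{\hat m}-\frac{(1-D)(Y-\hat\mu_0)}{1-\hat m}.
$$

Under unconfoundedness, $\mathrm E\{\hat V\mid X_c\}=\delta_c+b$, where

$$
b=\mathrm E\Big\{(m-\hat m)\Big[\frac{\mu_1-\hat\mu_1}{\hat m}+\frac{\mu_0-\hat\mu_0}{1-\hat m}\Big]\,\Big|\,X_c\Big\}. \tag{2}
$$

With bounded outcomes and overlap, (2) gives $\|b\|_1\lesssim\eta$ and $\|b\|_2\lesssim\min(\epsilon_m,\epsilon_\mu)$. The product controls only the $L^1$ norm of the bias. This suffices for the ATE, but it allows a large bias on a small part of the population.

The following heuristic explains the exponent in (1). Divide the population into $J$ equal groups, so that each group mean has standard error about $\sqrt{J/n}$. True effects of $\pm r$ add $r^2$ to the dispersion of these means. A bias of one standard error can be placed in a fraction $\eta/\sqrt{J/n}$ of the groups. It makes no group stand out, yet it adds $\eta\sqrt{J/n}$ to the dispersion. Smoothness allows $J\approx r^{-d/s}$, and equating the two contributions gives $r\approx(\eta^2/n)^{s/(4s+d)}$.

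Table 1 gives an example. In every row, the oracle rate plus the product of errors is of order $n^{-1/3}$.

**Table 1: Separation rates for a Lipschitz CATE in two covariates**

| $\epsilon_m$ | $\epsilon_\mu$ | Minimax rate, $\Delta_1$ | Minimax rate, $\Delta_2$ | Lower bound for kernel statistics |
|---|---|---|---|---|
| $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| $n^{-1/6}$ | $n^{-1/6}$ | $n^{-5/18}(\log n)^{-1/6}$ | $n^{-2/9}$ | $n^{-1/6}$ |
| $n^{-1/3}$ | $1$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |

## 3 Detecting Heterogeneity under Unconfoundedness

### 3.1 The Minimax Separation Rate

We observe $n$ iid copies of $(Y,D,X)$. The fits come from separate data and are treated as fixed functions. Fix $\gamma\in(0,1/8]$ and $\alpha\in(0,1/2)$.

**Assumption 3.1.**
(i) $(Y(0),Y(1))\perp D\mid X$, and the potential outcomes lie in $[0,1]$.
(ii) $m$ and $\hat m$ take values in $[\gamma,1-\gamma]$, and $\hat\mu_0,\hat\mu_1$ take values in $[0,1]$.
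(iii) $X_c\in[0,1]^d$ has a density with values in $[\gamma,1/\gamma]$.

**Assumption 3.2.** For given $\epsilon_m,\epsilon_\mu\in(0,1]$, we have $\|\hat m-m\|_2\le\epsilon_m$ and $\|\hat\mu_a-\mu_a\|_2\le\epsilon_\mu$ for $a=0,1$.

These assumptions restrict neither the dimension of $X$ nor the form of the nuisance functions.

Let $\mathcal P$ be the set of laws satisfying both assumptions, and let $\mathcal P_0$ be the subset satisfying $\mathcal H_0$. For $s,L>0$, let $\mathcal C^s(L)$ contain the functions on $[0,1]^d$ whose partial derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Put

$$
\mathcal P_1(r)=\{P\in\mathcal P:\ \delta_c\in\mathcal C^s(L),\ \Delta_p\ge r\}.
$$

The *minimax separation* $r_n^*$ is the infimum of the $r$ for which some possibly randomized test has size at most $\alpha$ on $\mathcal P_0$ and power at least $1-\alpha$ on $\mathcal P_1(r)$.

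The lower bound needs one more condition. It says that the fits do not settle the question by themselves, and it holds, for example, when all three equal $1/2$.

**Assumption 3.3.** The fits take values in $[4\gamma,1-4\gamma]$. For some covariate law $P_X$ satisfying Assumption 3.1(iii), $\mathrm E\{\hat\mu_1-\hat\mu_0\mid X_c\}$ is constant.

Write $\underline\epsilon$ and $\bar\epsilon$ for the smaller and the larger of $\epsilon_m,\epsilon_\mu$. Set $\eta=\epsilon_m\epsilon_\mu$, $\kappa=\sqrt n\,\eta$, $\Lambda=\log(1+\kappa^2)$, and

$$
r_0=n^{-\frac{2s}{4s+d}},\qquad r_1=\Big(\frac{\eta^2}{n\Lambda}\Big)^{\frac s{4s+d}},\qquad r_2=\eta^{\frac{s+d/p}{s+d}},\qquad \rho_n=r_0+\min\{\underline\epsilon,\ r_1+r_2\}.
$$

> **Proposition 3.1 (main result).** Let $p\in\{1,2\}$. There are positive constants $c,C,n_0$, depending only on $(\alpha,\gamma,s,L,d)$, such that for all $n\ge n_0$ and $\epsilon_m,\epsilon_\mu\in(0,1]$:
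>
> (a) $r_n^*\le C\rho_n$.
>
> (b) If $s>d/4$, $\epsilon_\mu\ge r_0$ and Assumption 3.3 holds, then $r_n^*\ge c\rho_n$.

Part (a) is attained by the test of Section 3.2, which does not use the covariate law. Part (b) holds even if that law is known and $Y$ is binary. The condition $\epsilon_\mu\ge r_0$ excludes only outcome fits that already determine the CATE more precisely than the oracle testing rate. The proofs are in Appendices B and C.

For $s>d/4$ and fits satisfying Assumption 3.3, three consequences follow.

1. For $p=1$, we have $r_n^*=O(r_0)$ **if and only if** $\min\{\sqrt n\,\epsilon_m\epsilon_\mu,\ \underline\epsilon/r_0\}$ is bounded. This follows from $r_1=r_0(\kappa^2/\Lambda)^{s/(4s+d)}$ and $r_2=\eta$. When $\epsilon_m=\epsilon_\mu$, the condition is exactly $\epsilon_m=O(n^{-1/4})$.
2. For $p=2$ and $s>d/2$, even errors of $n^{-1/4}$ are insufficient, because then $r_2/r_0\to\infty$.
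3. The boundary depends on how the product of errors is split between the learners, as the last two rows of Table 1 show.

### 3.2 A Bias-Tolerant Test Statistic

Let $\hat\delta$ be the mean of $\hat V_i$ over the first $\lfloor n/2\rfloor$ observations, clipped to $[-2,2]$, and put $\hat U_i=\hat V_i-\hat\delta$. Independently draw $N\sim\mathrm{Poisson}(\lambda)$ with $\lambda=n/4$, and retain the next $N$ observations. If $N>n/2$, which has probability at most $4/n$, do not reject.

Partition $[0,1]^d$ into $J$ equal cubes $A_1,\dots,A_J$, called cells. For a scale $\varsigma>0$, let $u_i=\sqrt{J/\lambda}\,\hat U_i/\varsigma$. Using the retained observations and a frequency $\omega>0$, define

$$
\Pi_j(t)=\prod_{i:\,X_{c,i}\in A_j}(1+\mathbf i\,t\,u_i),\qquad
T_j=\frac1\omega\int_0^\omega\frac{1-\operatorname{Re}\Pi_j(t)}{t^2}\,dt,\qquad T=\sum_{j=1}^JT_j .
$$

If $e_l$ is the $l$-th elementary symmetric polynomial of the $u_i$ in cell $j$, then

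$$
T_j=e_2-\frac{\omega^2}3e_4+\frac{\omega^4}5e_6-\cdots. \tag{3}
$$

This finite sum also defines $T_j$ at $\omega=0$, where it is the usual quadratic statistic. To describe its moments, put

$$
\theta_j=\lambda\mathrm E\{u\,1_{A_j}\},\quad \sigma_j^2=\lambda\mathrm E\{u^21_{A_j}\},\quad
F_\omega(\theta)=\frac1\omega\int_0^\omega\frac{1-\cos t\theta}{t^2}\,dt,\quad H_\omega(\theta)=\min\Big\{\theta^2,\frac{|\theta|}\omega\Big\},
$$

with $F_0(\theta)=\theta^2/2$ and $H_0(\theta)=\theta^2$. Moments of the $T_j$ are always conditional on the first half of the sample. They are computed with $N$ unrestricted, as if the sample continued indefinitely.

> **Proposition 3.2.** For any bounded scores, the $T_j$ are independent and:
>
> (a) $\mathrm E\,T_j=F_\omega(\theta_j)$, and $H_\omega/3\le F_\omega\le2H_\omega$.
>
> (b) $\displaystyle \operatorname{Var}T_j=\sum_{l\ge1}\frac{\sigma_j^{2l}}{l!}F_\omega^{(l)}(\theta_j)^2\le2\sigma_j^2F_\omega(\theta_j)+\sigma_j^4e^{\sigma_j^2\omega^2}$.

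Part (a) shows that the mean depends on the score distribution only through $\theta_j$. Unknown variances and skewness therefore need no correction. The linear growth of $F_\omega$ allows an $L^1$ bound on the bias to be used. Part (b) gives the price of raising $\omega$ to reduce the influence of bias. Balancing the two leads to $\omega^2=\Lambda/2$ and produces the logarithm in (1). The proof is in Appendix A, and Appendix B specifies $J$ and the critical value.

### 3.3 An Adaptive Test

The test behind Proposition 3.1 uses $s$, $\epsilon_m$ and $\epsilon_\mu$. Under the rate condition of LSV, none of them needs to be known.

Take $\omega=1$, and let $\varsigma$ be the standard deviation of $\hat V_i$ in the first half of the sample. Let $\ell_0=\lceil\log\log n\rceil$. For every $\ell\ge\ell_0$ with $J=2^{\ell d}\le n/\log n$, compute

$$
Z_\ell=\frac{T}{\sqrt{\sum_j\mathcal V(\hat\sigma_j^2)}},\qquad \hat\sigma_j^2=\sum_{i:\,X_{c,i}\in A_j}u_i^2,\qquad \mathcal V(x)=\sum_{l\ge1}\frac{x^{2l}}{(2l-1)^2(2l)!}.
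$$

Define $z_i$ by $1-\Phi(z_i)=\alpha/\{i(i+1)\}$. **Reject if $Z_\ell>z_{\ell-\ell_0+1}$ for some $\ell$.**

**Assumption 3.4.** $\epsilon_m\epsilon_\mu=o(n^{-1/2})$ and $\operatorname{Var}(Y\mid D,X)\ge\gamma$.

> **Proposition 3.3.** Let Assumptions 3.1, 3.2 and 3.4 hold. Parts (a) and (b) are uniform over laws and fits.
>
> (a) Under $\mathcal H_0$, $Z_\ell$ converges in distribution to $N(0,1)$ along any sequence of the above levels, and the test has asymptotic size at most $\alpha$.
>
> (b) For every $s>d/4$ and $L$, there is a $C$ such that the power tends to one when $\delta_c\in\mathcal C^s(L)$ and $\Delta_1\ge C(\sqrt{\log\log n}/n)^{2s/(4s+d)}$.
>
> (c) The power tends to one against every fixed alternative.

Because the result is uniform over fits, it applies conditionally to independently trained learners with errors $o_P(n^{-1/4})$. The rate in Part (b) is the adaptive rate for regression without nuisance functions (Spokoiny, 1996; Horowitz and Spokoiny, 2001). The proof is in Appendix D.

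The protection against bias costs little. At $\theta_j=0$ and $\sigma_j=1$, the variance of $T_j$ is $\mathcal V(1)<0.505$, compared with $0.5$ for the quadratic statistic. The two means agree up to $O(\theta_j^4)$.

### 3.4 The Limits of Kernel Statistics

We next show that a better kernel or bandwidth cannot replace the construction above. Let all three fits equal $1/2$ and consider

$$
S_n=\sum_{i\ne j}\hat V_i\hat V_jK_n(X_{c,i},X_{c,j}).
$$

Here $K_n$ is any bounded symmetric kernel that defines a nonzero positive semidefinite operator on $L^2([0,1]^d)$. Up to scale, this is the off-diagonal part of the LSV statistic with an arbitrary kernel. No centering is needed, because the laws used in the proof have $\delta_0=0$. Let $s_n$ be the standard deviation of $S_n$ when $X_c$ is uniform and $D,Y$ are independent fair coins, independent of $X$.

> **Proposition 3.4.** Consider the test that rejects when $S_n>c_ns_n$, for constants $c_n$ with $\inf_nc_n>0$. Let $0<r_n=o(\min\{\underline\epsilon,\ \eta^{2s/(2s+d)}\})$. If its power tends to one uniformly over $\mathcal P_1(r_n)$, then its size over $\mathcal P_0$ tends to one.

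With errors $n^{-1/4}$, the barrier is $\min\{n^{-1/4},n^{-s/(2s+d)}\}$. This exceeds $\rho_n$ by a power of $n$ for every $s>d/4$. The proposition concerns deterministic critical values and does not analyze a particular bootstrap. The proof is in Appendix E.

## 4 Beyond Unconfoundedness

The upper bound uses only the following properties of the scores.

**Assumption 4.1.** The sample is iid and Assumption 3.1(iii) holds. There are observed scores $\hat V,\hat W$, bounded by $B$, such that

$$
\mathrm E\{\hat V\mid X_c\}=w\delta_c+b_V,\qquad \mathrm E\{\hat W\mid X_c\}=w+b_W .
$$

Here $\gamma\le w(X_c)\le1$, $|\delta_c|\le2$, $\|b_V\|_1+\|b_W\|_1\le B\eta$ and $\|b_V\|_2+\|b_W\|_2\le B\underline\epsilon$.

Now put $\delta_0=\mathrm E\{w\delta_c\}/\mathrm E\{w\}$. In Section 3.2, let $\hat\delta$ be the ratio of the first-half means of $\hat V$ and $\hat W$, clipped to $[-2,2]$ and set to zero if undefined. Use $\hat U=\hat V-\hat\delta\hat W$. By (2), Section 3 is the case $\hat W=w=1$ and $B=2/\gamma$.

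### 4.1 Difference-in-Differences with Panel Data

Let $G$ indicate the group treated in period 1, and let $\Delta Y=Y_1-Y_0$, with outcomes in $[0,1]$. Assume conditional parallel trends, and let $\delta_c$ be the effect on the treated given $X_c$. The nuisance functions are $m=\mathrm E\{G\mid X\}$ and $\mu=\mathrm E\{\Delta Y\mid G=0,X\}$, with $m,\hat m\in[0,1-\gamma]$ and $|\hat\mu|\le1$. Take the LSV scores

$$
\hat V=(\Delta Y-\hat\mu)\frac{G-\hat m}{1-\hat m},\qquad \hat W=G .
$$

Direct calculation gives $w=\mathrm E\{G\mid X_c\}$, $b_W=0$ and $b_V=\mathrm E\{(\mu-\hat\mu)(m-\hat m)/(1-\hat m)\mid X_c\}$. So the conditions on the scores hold when $w\ge\gamma$.

### 4.2 Local Average Treatment Effects

Let $Z$ be a binary instrument satisfying conditional independence, exclusion and monotonicity. Let $\delta_c$ be the complier effect given $X_c$. Take $\hat V$ and $\hat W$ to be the doubly robust scores for the effects of $Z$ on $Y$ and on $D$, with outcomes, propensities and fits bounded as in Assumption 3.1. Let $\epsilon_m$ bound the error of the instrument propensity, and let $\epsilon_\mu$ bound the errors of the four regressions. By (2), the conditions on the scores hold when the complier share $w(X_c)$ is at least $\gamma$.

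> **Proposition 4.1.** Let $p\in\{1,2\}$ and $n\ge n_0$, with constants now also depending on $B$.
>
> (a) Under Assumption 4.1, the minimax separation is at most $C\rho_n$.
>
> (b) If $s>d/4$ and $\epsilon_\mu\ge r_0$, then in each design above there are fits for which it is at least $c\rho_n$.

The proof of Part (a) also shows where the usual intuition is correct. If the bias is $O(\eta)$ in $L^2$, as it is when both errors are bounded in $L^4$, then the quadratic statistic attains $r_0+\eta$.

## 5 Conclusions

Mean squared error guarantees control the average size of the bias of a doubly robust score, but they allow that bias to concentrate in subgroups. This determines the detection boundary (1). It makes the $n^{-1/4}$ condition necessary for oracle power with equally accurate learners, and it makes quadratic statistics suboptimal.

Our lower bound requires $s>d/4$, and our tests use bounded outcomes and a single sample split. The sharp rate for rougher effects, exact constants and the finite-sample behavior of the adaptive test remain to be studied.

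## Appendix A. Proof of Proposition 3.2

In all appendices, $c$ and $C$ denote positive constants that depend only on $(\alpha,\gamma,s,L,d,B)$ and may change between lines.

For a $\mathrm{Poisson}(\lambda)$ number of iid observations $\zeta_i$, disjoint cells are independent. Conditioning on the number of observations gives, for any bounded complex function $f$,

$$
\mathrm E\prod_i\{1+f(\zeta_i)\}=\exp(\lambda\,\mathrm Ef). \tag{4}
$$

Drop the index $j$. By (4), $\mathrm E\,\Pi(t)=e^{\mathbf it\theta}$ and $\mathrm E\,\Pi(t)\Pi(t')=e^{\mathbf i(t+t')\theta-tt'\sigma^2}$. Expanding $e^{-tt'\sigma^2}$ and using $2\operatorname{Re}\Pi(t)=\Pi(t)+\Pi(-t)$ gives

$$
\operatorname{Cov}\{\operatorname{Re}\Pi(t),\operatorname{Re}\Pi(t')\}=\sum_{l\ge1}\frac{\sigma^{2l}}{l!}\,\partial_\theta^l\cos(t\theta)\,\partial_\theta^l\cos(t'\theta).
$$

On $[0,\omega]$, the ratio $|1-\operatorname{Re}\Pi(t)|/t^2$ is at most $\omega^{-2}(1+\omega\|u\|_\infty)^N$, which has all moments. Fubini's theorem therefore yields the two identities.

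The bounds $F_\omega\le\theta^2/2$ and $F_\omega\le\pi|\theta|/(2\omega)$ give $F_\omega\le2H_\omega$. Integrating $1-\cos t\theta\ge t^2\theta^2/3$ over $0\le t\le\min(\omega,1/|\theta|)$ gives $F_\omega\ge H_\omega/3$.

Jensen's inequality and $\sin^2x\le2(1-\cos x)$ give $(F_\omega')^2\le2F_\omega$. For $l\ge2$, we have $|F_\omega^{(l)}|\le\omega^{l-2}$. These two bounds prove the variance inequality. The case $\omega=0$ follows by dominated convergence. ∎

## Appendix B. Proofs of Propositions 3.1(a) and 4.1(a)

Work under Assumption 4.1, with $\varsigma$ bounded above and below by positive constants. Put

$$
g=\delta_c-\hat\delta,\qquad b=b_V-\hat\delta b_W,\qquad \Gamma=\sum_jF_\omega(\theta_j),\qquad \beta=\min\{\sqrt{nJ}\,\eta/\omega,\ n\underline\epsilon^2\}.
$$

For a function $f$ of $X_c$, write $\theta_j[f]=\sqrt{\lambda J}\,\mathrm E\{f1_{A_j}\}/\varsigma$. Then $\theta_j=\theta_j[wg]+\theta_j[b]$. Proposition 3.2(a), the Cauchy–Schwarz inequality and $P(A_j)\le1/(\gamma J)$ give

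$$
\sum_jF_\omega(\theta_j[f])\le C\min\{\sqrt{nJ}\,\|f\|_1/\omega,\ n\|f\|_2^2\}. \tag{5}
$$

For $f=b$, the right side is at most $C\beta$. Since $|\sin|$ is subadditive, we also have

$$
F_\omega(x\pm y)\le2F_\omega(x)+2F_\omega(y). \tag{6}
$$

Let $\bar V,\bar W$ be the first-half means, and put $R_n=|\bar V-\mathrm E\hat V|+|\bar W-\mathrm E\hat W|$. Then $\mathrm ER_n^2\le C/n$.

**Lemma B.1.** Under $\mathcal H_0$, $\Gamma\le C(\beta+nR_n^2)$.

*Proof.* If $\bar W\ge\gamma/2$, then $|\hat\delta-\delta_0|\le(2/\gamma)|\bar V-\delta_0\bar W|\le C(\eta+R_n)$. Otherwise $B\eta+R_n\ge\gamma/2$, and the same final bound is trivial. Hence $wg=f_1+f_2$ with $|f_1|\le C\eta\le C\underline\epsilon$ and $|f_2|\le CR_n$. Apply (5) to $b+f_1$ and to $f_2$, and combine the bounds by (6). ∎

The next lemma shows that cell averages suffice at every smoothness. Guerre and Lavergne (2002) and Arias-Castro et al. (2018) use related facts.

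**Lemma B.2.** There are a power of two $k_0=k_0(s,d)$ and a constant $C_1\ge4$ with the following property. Let $g\in\mathcal C^s(L)$, let $\mathcal B\subseteq[0,1]^d$ be a cube of side $h$, and suppose that $M=\sup_{\mathcal B}|g|\ge C_1h^s$. Then on one of the $k_0^d$ equal subcubes of $\mathcal B$, the function $g$ has constant sign and $|g|\ge M/4$.

*Proof.* For $C_1$ large, the Taylor polynomial $\phi$ of degree $\lceil s\rceil-1$ satisfies $|g-\phi|\le M/8$ on $\mathcal B$. Thus $\sup_{\mathcal B}|\phi|\ge7M/8$. Rescale $\mathcal B$ to the unit cube. By equivalence of norms on polynomials of this degree, we can choose $k_0$ so that $\phi$ oscillates by at most $\frac12\sup_{\mathcal B}|\phi|$ on each subcube. On a subcube where $|\phi|$ attains its maximum, one choice of sign gives $\pm g\ge7M/16-M/8\ge M/4$. ∎

**Lemma B.3.** Let $\delta_c\in\mathcal C^s(L)$ and $J=(k_0k)^d$ for an integer $k$. Then $\Delta_p\le C\|g\|_p$. Moreover, $g=g_1+g_2$ with disjoint supports and

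$$
\|g_1\|_2\le C\Big(k^{-s}+\sqrt{\frac{\Gamma+\beta}n}\Big),\qquad \|g_2\|_1\le C\,\frac{\omega(\Gamma+\beta)}{\sqrt{nJ}} .
$$

*Proof.* The first claim follows from $|\delta_0-\hat\delta|=|\mathrm E\{wg\}|/\mathrm E\{w\}\le\|g\|_1/\gamma$.

Group the cells into $k^d$ blocks of side $1/k$. Call a block $\mathcal B$ active if $M_{\mathcal B}=\sup_{\mathcal B}|g|\ge C_1k^{-s}$. By Lemma B.2, every active block contains a cell with $|\theta_j[wg]|\ge c\sqrt{n/J}\,M_{\mathcal B}$. By (5) and (6),

$$
\sum_{\mathcal B\text{ active}}H_\omega\big(\sqrt{n/J}\,M_{\mathcal B}\big)\le C\sum_jF_\omega(\theta_j[wg])\le C(\Gamma+\beta).
$$

Let $g_2$ be the restriction of $g$ to the active blocks with $\omega\sqrt{n/J}\,M_{\mathcal B}>1$. On these blocks $H_\omega$ takes its linear branch, and on the other active blocks it takes its quadratic branch. Each block has probability at most $C/J$, and $|g|\le C_1k^{-s}$ on inactive blocks. Both bounds follow. ∎

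**The test.** Take $\varsigma=3B/\sqrt\gamma$, so that $\sigma_j\le1$. Put $\tau=\sqrt J\,e^{\omega^2/2}+\beta\ge1$, and reject when $T>K\tau$. By Proposition 3.2, $T$ has mean $\Gamma$ and variance at most $2\Gamma+\tau^2$.

Under $\mathcal H_0$, Lemma B.1 gives $\Gamma\le C\tau$ with probability at least $1-\alpha/2$. By Chebyshev's inequality, the size is at most $\alpha$ for a large enough constant $K$. Similarly, there is a constant $K'$ such that $\Gamma\ge K'\tau$ implies conditional power at least $1-\alpha/2-4/n\ge1-\alpha$.

It remains to choose $\omega$ and $J=(k_0k)^d$ so that $\Gamma<K'\tau$ forces $\|g\|_p\le C\rho_n$, whatever the value of $\hat\delta$.

*Case 1: $\underline\epsilon\le r_1+r_2$.* Take $\omega=0$, $r=r_0+\underline\epsilon$ and $k=\lceil r^{-1/s}\rceil$. Since $r\ge r_0$, we have $\sqrt J\le Cnr^2$, and hence $\tau\le Cnr^2$. Lemma B.3 gives $\|g\|_2\le Cr$.

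*Case 2: $\underline\epsilon>r_1+r_2$.* Take $\omega^2=\Lambda/2$ and $k=\lceil r_1^{-1/s}\rceil$. Note that $\kappa^2/\Lambda\le1+\kappa^2\le2n$, so

$$
r_1\le(2/n)^{s/(4s+d)}. \tag{7}
$$

The inequality $\sqrt x\log x\le x-1$ at $x=1+\kappa^2$ gives $\omega e^{\omega^2/2}\le\kappa$. Therefore $\tau\le2\sqrt{nJ}\,\eta/\omega$. Using $r_1^{2+d/(2s)}=\eta/\sqrt{n\Lambda}$, we get

$$
\tau/n\le Cr_1^2,\qquad \omega\tau/\sqrt{nJ}\le2\eta .
$$

Lemma B.3 now gives $\|g_1\|_2\le Cr_1$ and $\|g_2\|_1\le C\eta$. This settles $p=1$.

For $p=2$, let $M=\|g\|_\infty\le4$. Apply Lemma B.2 to a cube of side $(M/C_1)^{1/s}$ that contains a maximizer of $|g|$. This gives $\|g\|_2^2\ge cM^{2+d/s}$, and so

$$
\|g\|_2^2\le Cr_1^2+M\|g_2\|_1\le Cr_1^2+C\eta\|g\|_2^{2s/(2s+d)}.
$$

Hence $\|g\|_2\le C(r_1+\eta^{(2s+d)/(2s+2d)})=C(r_1+r_2)$. ∎

## Appendix C. Proofs of Propositions 3.1(b) and 4.1(b)

### C.1 Nuisance Error Can Imitate Heterogeneity

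Fix the covariate law in Assumption 3.3, and let $Y$ be binary. Every law below is unconfounded if the potential outcomes are drawn independently of $D$ given $X$.

For a function $f(X_c)$ with $|f|\le2\gamma$, let $Q_f$ be the law with

$$
m=\hat m,\qquad \mu_a=\hat\mu_a+(a-\hat m)f .
$$

Its CATE given $X_c$ is $f$ plus a constant. Call a pair $(g,b)$ of functions of $X_c$ *admissible* if

$$
|g|\le\gamma,\quad\|g\|_2\le\epsilon_\mu/2,\qquad |b|\le\gamma^2,\quad\|b\|_1\le\gamma^2\eta,\quad\|b\|_2\le\gamma^2\underline\epsilon .
$$

**Lemma C.1.** If $(g,b)$ is admissible, then $Q_{g+b}^n$ is a total variation limit of mixtures of laws $P^n$, where $P\in\mathcal P$ and $\delta_c-g$ is constant under $P$.

*Proof.* Put $b_2=\min\{\gamma,(|b|\bar\epsilon/\underline\epsilon)^{1/2}\}$ and $b_1=b/b_2$, with $0/0=0$. Then $b_1^2=\max\{b^2/\gamma^2,\ |b|\underline\epsilon/\bar\epsilon\}$. Both factors are bounded by $\gamma$, and

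$$
\|b_1\|_2^2\le2\gamma^2\underline\epsilon^2,\qquad\|b_2\|_2^2\le\gamma^2\bar\epsilon^2 .
$$

After relabeling, $b=b_mb_\mu$ with $\|b_m\|_2\le\epsilon_m/2$ and $\|b_\mu\|_2\le\epsilon_\mu/2$.

Partition $[0,1]^d$ into $J'$ equal cubes, and let $\xi(X_c)$ take independent uniform signs on them. Define $P_\xi$ by

$$
m=\hat m+\xi b_m\hat m(1-\hat m),\qquad \mu_a=\hat\mu_a+(a-\hat m)g+\xi b_\mu .
$$

Then $P_\xi\in\mathcal P$ and $\mu_1-\mu_0=\hat\mu_1-\hat\mu_0+g$. Also

$$
P_\xi(D=a\mid X)=Q_0(D=a\mid X)\{1+\xi b_m(a-\hat m)\}.
$$

Averaging over the sign returns the propensity $\hat m$ and gives

$$
\mathrm E_\xi P_\xi(D=a,Y=1\mid X)=Q_0(D=a\mid X)\{\hat\mu_a+(a-\hat m)(g+b)\}.
$$

So whenever the $n$ covariate values fall in distinct cubes, the mixture and $Q_{g+b}^n$ have the same conditional law. The complementary event has probability at most $n^2/(\gamma J')$. Let $J'\to\infty$. ∎

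It follows that a test of size $\alpha$ rejects with probability at most $\alpha$ under $Q_b^n$ whenever $(0,b)$ is admissible. Likewise, a test with power $1-\alpha$ on $\mathcal P_1(r)$ rejects with probability at least $1-\alpha$ under $Q_{g+b}^n$ whenever $(g,b)$ is admissible, $g\in\mathcal C^s(L)$ and $\|g-\mathrm Eg\|_p\ge r$.

Fix a smooth function $\psi$ supported in $(0,1/2)^d$, with $\int\psi=0$ and $\|\psi\|_\infty=1$. On a grid of $J=k^d$ cells with lower corners $x_j$, put $\psi_j(x)=\psi(k(x-x_j))$. Then $\sum_jt_j\psi_j\in\mathcal C^s(L)$ whenever $\max_j|t_j|\le ck^{-s}$. Every $g$ below vanishes on a set of probability at least $\gamma/2$. Its $L^p$ distance from any constant is therefore at least $c\|g\|_p$.

We prove lower bounds of orders $\min(\underline\epsilon,r_2)$, $r_0$ and $\min(\underline\epsilon,r_1)$, whose sum is at least $\rho_n$. In each part, $c_1$ is a small constant chosen last, and $C$ does not depend on it.

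### C.2 The Term $\min(\underline\epsilon,r_2)$

For $p=1$ this term equals $\eta$, and we take $g=c_1\eta\psi$. For $p=2$, take $g(x)=c_1h^s\psi(x/h)$ with $h^{s+d/2}=\min(\underline\epsilon,r_2)$. Then $\|g\|_1\le Cc_1h^{s+d}\le Cc_1\eta$.

In both cases $g\in\mathcal C^s(L)$, $\|g\|_p\asymp c_1\min(\underline\epsilon,r_2)$, and both $(g,0)$ and $(0,g)$ are admissible. Thus $Q_g$ is an alternative against which every test of size $\alpha$ has power at most $\alpha$.

### C.3 The Term $r_0$

We first compare two mixtures of $Q_f$, where $f=\sum_jt_j\psi_j$ and the $t_j$ are iid from a prior $\pi_0$ or $\pi_1$. Assume that $\pi_0(\{0\})\ge1/2$.

We may use a $\mathrm{Poisson}(2n)$ sample size. Indeed, a test can be run on the first $n$ observations when they exist, and set to accept otherwise. This multiplies any difference of rejection probabilities by at least $1-2/n$.

We have $dQ_f/dQ_0=1+f\Omega$, where

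$$
\Omega=\frac{(D-\hat m)(Y-\hat\mu_D)}{\hat\mu_D(1-\hat\mu_D)},\qquad |\Omega|\le\frac1{4\gamma},\qquad \mathrm E_{Q_0}\{\Omega\mid X\}=0 .
$$

The likelihood ratio is the product over cells of $\mathcal L_j(t_j)=\prod_i\{1+t_j\psi_j(X_{c,i})\Omega_i\}$. These factors are nonnegative and independent under $Q_0$. By (4),

$$
\mathrm E_{Q_0}\mathcal L_j(t)\mathcal L_j(t')=e^{tt'I_j},\qquad I_j=2n\,\mathrm E_{Q_0}\{\psi_j^2\Omega^2\}\le I:=\frac n{\gamma^3J}.
$$

Since $\int\mathcal L_j\,d\pi_0\ge1/2$, the chi-squared divergence between the two mixtures in cell $j$ satisfies

$$
\chi_j^2\le2\,\mathrm E_{Q_0}\Big(\int\mathcal L_j\,d(\pi_1-\pi_0)\Big)^2\le2\sum_{l\ge1}\frac{I^l}{l!}\Big(\int t^l\,d(\pi_1-\pi_0)\Big)^2. \tag{8}
$$

The total variation distance between the full mixtures is at most $\{\exp(\sum_j\chi_j^2)-1\}^{1/2}$.

Now take $k=\lceil r_0^{-1/s}\rceil$ and $v=c_1r_0$. Let $\pi_0$ be the point mass at zero and $\pi_1$ the uniform law on $\{-v,v\}$. Then $J(Iv^2)^2\le Cc_1^4$, so (8) gives $\sum_j\chi_j^2\le Cc_1^4$. Under $\pi_1$, we have $f\in\mathcal C^s(L)$ and $\|f\|_p\ge cv$. The pair $(f,0)$ is admissible because $\epsilon_\mu\ge r_0$. For small $c_1$, the total variation distance is below $1-2\alpha$, which proves $r_n^*\ge cr_0$.

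### C.4 The Term $\min(\underline\epsilon,r_1)$

Let $r=\min(\underline\epsilon,r_1)$. By Appendices C.2 and C.3, we may assume $r\ge\eta$ and $r\ge r_0$. We may also assume $\kappa\ge1$, since otherwise $r_1\le Cr_0$. Set

$$
k=\lceil r^{-1/s}\rceil,\qquad v=c_1r,\qquad q=\lceil\Lambda\rceil,\qquad M=\frac1e\sqrt{\frac qI},\qquad M_0=\frac M{4q}\asymp\sqrt{\frac J{n\Lambda}} .
$$

By (7), $J\to\infty$ uniformly. Since $r\ge r_0$ and $s>d/4$,

$$
M^2\le C\log(1+n)\,n^{2d/(4s+d)-1}\to0 ,
$$

so $M\le\gamma^2$ for $n\ge n_0$. Since $r\le r_1$,

$$
r^2\le r^{-d/(2s)}\,\frac{\eta}{\sqrt{n\Lambda}}\le C\eta M_0 . \tag{9}
$$

Together with $r\ge\eta$, this gives $r\le CM_0$. Hence $v\le M_0/2$ for small $c_1$.

*The priors.* Let $\mathcal K=\{t:M_0\le|t|\le M\}$. Let $\phi$ be a real polynomial of degree at most $q$, with supremum norm $\|\phi\|$ on $[-M,M]$. Bernstein's inequality states that $|\phi'(t)|\le q\|\phi\|/\sqrt{M^2-t^2}$ for $|t|<M$. On $[-M_0,M_0]$ this is at most $2q\|\phi\|/M$. Therefore $\|\phi\|\le\sup_{\mathcal K}|\phi|+\|\phi\|/2$, that is,

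$$
\|\phi\|\le2\sup_{\mathcal K}|\phi| .
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_0$ on $\mathcal K$, of total variation at most 2, such that $\int\phi\,d\nu_0=\{\phi(v)+\phi(-v)\}/2$ for all such $\phi$. We may symmetrize it. Put $\nu(dt)=v^2t^{-2}\nu_0(dt)$. Then

$$
\int t^l\,d\nu=\frac{v^l+(-v)^l}2\quad(1\le l\le q+2),
$$

and

$$
|\nu|(\mathcal K)\le\frac{2v^2}{M_0^2}\le1,\qquad \int|t|\,d|\nu|\le\frac{2v^2}{M_0},\qquad \int t^2\,d|\nu|\le2v^2. \tag{10}
$$

Write $\nu=\nu_+-\nu_-$ for the Jordan decomposition. Let $\pi_0$ equal $\nu_+/2$ on $\mathcal K$, with its remaining mass at zero. Let $\pi_1$ equal $\nu_-/2$ on $\mathcal K$, with mass $1/4$ at each of $\pm v$ and its remaining mass at zero.

*The mixtures are close.* The priors have the same moments up to order $q+2$. For larger $l$, their $l$-th moments differ by at most $2v^2M^{l-2}$. Using (8), $IM^2=q/e^2$ and $l!\ge(l/e)^l$,

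$$
\sum_j\chi_j^2\le8J\Big(\frac vM\Big)^4\sum_{l>q}\frac{(q/e^2)^l}{l!}\le8J\Big(\frac vM\Big)^4e^{-q}.
$$

By (9), $J(v/M)^4\le Cc_1^4J\eta^2/M^2\le Cc_1^4\kappa^2$. Since $e^{-q}\le1/(1+\kappa^2)$, we obtain $\sum_j\chi_j^2\le Cc_1^4$.

*The hypotheses are separated.* Write $f=g+b$, where $g$ collects the terms with $|t_j|=v$ and $b$ those with $t_j\in\mathcal K$. Under either prior, (9) and (10) give

$$
\mathrm E\|b\|_1\le Cc_1^2\eta,\qquad \mathrm E\|b\|_2^2\le Cc_1^2\underline\epsilon^2 .
$$

Also $|b|\le\gamma^2$ and $|g|\le c_1\underline\epsilon$. By Markov's inequality, $(g,b)$ is admissible with probability at least $1-Cc_1^2$.

Under $\pi_0$, $g=0$. Under $\pi_1$, $g\in\mathcal C^s(L)$, and with probability at least $1-4/J$ it contains at least $J/4$ bumps. In that event $\|g\|_p\ge cv$.

Suppose a test had size $\alpha$ and power $1-\alpha$ at a small constant multiple of $v$. By Lemma C.1, its rejection probabilities under the two mixtures would differ by at least $1-2\alpha-Cc_1^2-4/J$. For small $c_1$ and large $n$, this contradicts the bound on $\sum_j\chi_j^2$. Proposition 3.1(b) follows. ∎

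### C.5 The Other Designs

Take all three fits equal to $1/2$. Every law $P_\xi$ above then has $\mu_1-\mu_0=g(X_c)$. For difference-in-differences, set $G=D$, $Y_0=0$ and $Y_1=Y$. For instrumental variables, set $Z=D$, with perfect compliance and exact first-stage fits. The assumptions of each design hold, the conditional effect is $g$, and the data carry the same information as before. This proves Proposition 4.1(b). ∎

## Appendix D. Proof of Proposition 3.3

Condition on a first half of the sample for which $\varsigma^2\ge\gamma/2$ and $nR_n^2\le2^{\ell_0d/4}$. Since $\hat V$ is bounded and $\operatorname{Var}(\hat V\mid D,X)\ge\gamma$, this event has probability tending to one uniformly. On it, at every level, $c\le\sigma_j^2\le C$ and $|u_i|\le C\sqrt{J/n}\le1$ for large $n$. We use three moment bounds.

First, $F_1'$ is the sine integral, so $|F_1^{(l)}|\le2$ for every $l\ge1$. The variance series of Proposition 3.2(b) equals $\mathcal V(\sigma_j^2)$ at $\theta_j=0$. Hence

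$$
\operatorname{Var}T_j\le C,\qquad |\operatorname{Var}T_j-\mathcal V(\sigma_j^2)|\le C\min(|\theta_j|,1). \tag{11}
$$

Second, $\hat\sigma_j^2$ has mean $\sigma_j^2$ and variance at most $CJ/n$. By (4), $\mathrm E\exp(2\hat\sigma_j^2)\le\exp(7\sigma_j^2)$. Since $0\le\mathcal V'(x)\le e^x$, the Cauchy–Schwarz inequality gives

$$
\mathrm E|\mathcal V(\hat\sigma_j^2)-\mathcal V(\sigma_j^2)|\le C\sqrt{J/n}. \tag{12}
$$

Third, for complex $z$ with $|z|=2$, identity (4) gives $\mathrm E|\Pi_j(z)|^4\le\exp(8|\theta_j|+C\sigma_j^2)$. If $|\theta_j|\le1$, Cauchy's formula and Minkowski's inequality yield $(\mathrm E\,e_l^4)^{1/4}\le C2^{-l}$. By (3), $\mathrm E\,T_j^4\le C$ for these cells.

*Part (a).* Lemma B.1 and Assumption 3.4 give $\Gamma=o(\sqrt J)$ uniformly over levels. Since $\min(\theta^2,1)\le3F_1(\theta)$, only $o(\sqrt J)$ cells have $|\theta_j|>1$, and $\sum_j\min(|\theta_j|,1)=o(J)$.

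By (11), these exceptional cells contribute variance $o(\sqrt J)$. The other cells have total variance $\{1+o(1)\}\sum_j\mathcal V(\sigma_j^2)\asymp J$. By the Berry–Esseen theorem, their standardized sum is within $CJ^{-1/2}$ of $N(0,1)$ in Kolmogorov distance. Together with (12), this proves asymptotic normality.

Now fix $\varepsilon\in(0,1/4]$. Apply Chebyshev's inequality to the exceptional cells and Markov's inequality to (12). For large $n$, all levels and all $x\ge0$,

$$
\Pr(Z_\ell>x)\le1-\Phi\{(1-\varepsilon)x-\varepsilon\}+C_\varepsilon\big(J^{-1/2}+\sqrt{J/n}\big).
$$

The remainders sum to $o(1)$ over the dyadic levels. The asymptotic size is therefore at most

$$
\sum_{i\ge1}\big[1-\Phi\{(1-\varepsilon)z_i-\varepsilon\}\big].
$$

Since $z_i^2\sim4\log i$, this series converges at $\varepsilon=1/4$. By dominated convergence, it tends to $\alpha$ as $\varepsilon\downarrow0$.

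*Part (b).* Let $r=(\sqrt{\log\log n}/n)^{2s/(4s+d)}$. Choose the level with $2^\ell=k_0k$ and $r^{-1/s}\le k<2r^{-1/s}$. For large $n$ it is among the levels used, because $s>d/4$.

By (12), the critical value for $T$ at this level is at most $K\sqrt{J\log\log n}$ for a constant $K$, with probability tending to one. By (11), $\operatorname{Var}T\le CJ$. The power therefore tends to one if $\Gamma\ge2K\sqrt{J\log\log n}$. If this inequality fails, Lemma B.3 and $\beta=o(\sqrt J)$ give

$$
\Delta_1\le C\big(r+\sqrt{\log\log n/n}\big)\le Cr .
$$

*Part (c).* Use level $\ell_0$, and let $\bar\delta_c$ be the conditional mean of $\delta_c$ given the cell. By martingale convergence, $\|\bar\delta_c-\hat\delta\|_1\ge\Delta_1/2-o(1)$. Since $\|b\|_1\to0$, we have $\sum_j|\theta_j|\ge c\Delta_1\sqrt{nJ}$ for large $n$. As $3F_1(\theta)\ge|\theta|-1$ and $J=o(n)$, it follows that $\Gamma/\sqrt J\to\infty$. Bounds (11) and (12) then show that $Z_{\ell_0}\to\infty$ in probability. ∎

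## Appendix E. Proof of Proposition 3.4

Use the notation of Appendix C, with $X_c$ uniform. Under $Q_f$, the score is $\hat V=(2D-1)(2Y-1)\in\{-1,1\}$, and its conditional mean is $f(X_c)$. Thus $S_n$ has mean $\Gamma_f=n(n-1)\langle f,K_nf\rangle$, and $s_n^2=2n(n-1)\|K_n\|_{\mathrm{HS}}^2$, where $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.

Positive semidefiniteness gives $\|K_nf\|_2^2\le\|K_n\|_{\mathrm{HS}}\langle f,K_nf\rangle$. The variance formula for U-statistics then yields

$$
\operatorname{Var}S_n\le s_n^2+4n(n-1)(n-2)\|K_nf\|_2^2\le s_n^2+3s_n\Gamma_f. \tag{13}
$$

Take $v=r_n/\|\psi\|_1$ and $k=\lfloor(c/v)^{1/s}\rfloor$, so that $J\asymp r_n^{-d/s}$. For large $n$, every $g=v\sum_j\pm\psi_j$ gives $Q_g\in\mathcal P_1(r_n)$. Averaging over the signs shows that one such $g$ has $\Gamma_g\le v^2\sum_j\Gamma_{\psi_j}$.

If $\Gamma_g\le c_ns_n/2$, Cantelli's inequality and (13) bound the power at $Q_g$ by

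$$
\frac{1+3c_n/2}{1+3c_n/2+c_n^2/4},
$$

which stays away from one. The hypothesis therefore forces $\Gamma_g>c_ns_n/2$ for large $n$.

Now put $M=\gamma^2\min\{\underline\epsilon/\bar\epsilon,\ J\eta\}$ and $j^*=\lfloor\gamma^2J\eta/M\rfloor$, so that $1\le j^*\le J$. Let $b=M\sum_{j\in\mathcal J}\pm\psi_j$, where $\mathcal J$ has $j^*$ elements. Then $|b|\le\gamma^2$, $\|b\|_1\le\gamma^2\eta$ and $\|b\|_2^2\le M\|b\|_1\le\gamma^4\underline\epsilon^2$. So $(0,b)$ is admissible. Averaging over $\mathcal J$ and the signs gives one such $b$ with

$$
\Gamma_b\ge\frac{M^2j^*}J\sum_j\Gamma_{\psi_j}\ge\frac{\gamma^2M\eta}{2v^2}\,\Gamma_g .
$$

The factor $M\eta/v^2$ is of order $\min\{\underline\epsilon^2r_n^{-2},\ \eta^2r_n^{-2-d/s}\}$, which tends to infinity. Hence $\Gamma_b/(c_ns_n)\to\infty$. By (13) and Chebyshev's inequality, the rejection probability under $Q_b^n$ tends to one. By Lemma C.1, the size over $\mathcal P_0$ is at least this probability. ∎
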